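# A short proof of the solvability of generalized nonlinear variational-like inequalities in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Wang, and Zhao obtained an existence theorem for a generalized nonlinear variational-like inequality on a bounded closed convex subset of a reflexive Banach space, under continuity, compactness, diagonal concavity, and strong monotonicity assumptions. Their argument nests the Fan–KKM theorem, Banach's fixed point theorem, and Schauder's fixed point theorem. We prove the same theorem from Brouwer's fixed point theorem and one estimate. The estimate also gives their existence and uniqueness result, in which a smallness condition on Lipschitz constants replaces compactness. An example shows that the auxiliary inequality behind their algorithm need not be solvable under their hypotheses.

**MSC:** 47J20

**Keywords:** Generalized nonlinear variational-like inequality; Brouwer's fixed point theorem; Galerkin method; Reflexive Banach space

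## 1 Introduction

A classical way to solve a variational inequality is to solve it in finite dimensions and pass to a weak limit. In 1966, Hartman–Stampacchia [7] treated monotone operators in this way. Browder [3] used the condition $(S)_+$, under which the approximate solutions converge in norm. In 1972, Brézis–Nirenberg–Stampacchia [2] carried the finite-dimensional method over to functions of two variables. Versions of $(S)_+$ for such functions were later used by Chadli–Wong–Yao [4] and Bianchi–Miglierina–Ramazannejad [1].

In a variational-like inequality, the difference $v-u$ is replaced by a mapping $\eta(v,u)$. Such problems were studied in reflexive spaces by Ding [5] and Liu–Ume–Kang [8], among others. In 2020, Gao–Wang–Zhao [6] introduced problem (2.3) below. To prove their main existence result, [6, Theorem 3.1], they freeze two occurrences of the unknown and solve the resulting problem by the Fan–KKM theorem. They then release one occurrence by Banach's theorem and the other by Schauder's theorem. Each of the two intermediate problems requires a uniqueness proof and an estimate for its solution mapping.

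We show that nothing needs to be frozen. Brouwer's theorem solves the original inequality for finitely many test points. Testing these approximate solutions at their own weak limit shows that they converge in norm, and continuity finishes the proof.

The ideas are classical. The passage to the limit is the $(S)_+$ argument of the works cited above, and the mapping to which we apply Brouwer's theorem is modelled on that of Nash [9]. The closest abstract statement known to us is [1, Theorem 2.13]. It is deduced from [2] and, in the notation of Sect. 3, requires the sets $\{v:\Phi(u,v)<0\}$ to be convex, which is not among the hypotheses here. Our contribution is a direct argument for the whole of (2.3) which needs none of these abstract theorems.

Section 3 proves [6, Theorem 3.1] and, in a few more lines, [6, Theorem 5.1(a)]. Section 4 explains why we do not reprove the statements of [6] about the auxiliary inequality and the algorithm.

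## 2 Preliminaries

Let $B$ be a real reflexive Banach space with dual $B^*$, and let $D\subset B$ be nonempty, bounded, closed, and convex. Thus $D$ is weakly compact. Continuity refers to the norm topologies unless stated otherwise. Let $b$ be a real-valued functional such that, for some $\gamma>0$ and all $x,y,z\in D$,

(b1) $b(\cdot,y)$ is linear and $b(x,\cdot)$ is convex;

(b2) $b(x,y)\le\gamma\|x\|\|y\|$;

(b3) $b(x,y)-b(x,z)\le b(x,y-z)$.

Exactly as in the proof of [6, Theorem 3.1], these conditions are understood to apply also when an argument of $b$ is a difference of two points of $D$ (see Remark 3.3). They give

$$|b(x,y)-b(x,z)|\le\gamma\|x\|\|y-z\|. \tag{2.1}$$

Hence $b(x,\cdot)$ is continuous and, being convex, weakly lower semicontinuous on $D$. Replacing $x$ by $x-x'$ in (2.1), we get

$$\bigl|[b(x,y)-b(x,z)]-[b(x',y)-b(x',z)]\bigr|\le\gamma\|x-x'\|\|y-z\|,\quad\forall x,x',y,z\in D. \tag{2.2}$$

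Given $E,F:D\to B^*$, $N:B^*\times B^*\to B^*$, $\eta:D\times D\to B$, and $g:D\to D$, the problem of [6] is to find $u\in D$ with

$$\langle N(Eu,Fu),\eta(v,u)\rangle+b(gu,v)-b(gu,u)\ge0,\quad\forall v\in D. \tag{2.3}$$

**Definition 2.1** The mapping $E$ is *compact* if it is continuous and $\overline{E(D)}$ is norm compact.

**Definition 2.2** ([6], after [10]) Let $x\in D$. The mappings $F$, $N(Ex,\cdot)$, and $\eta$ have the *0-diagonally concave relation* if

$$\sum_{i=1}^m\lambda_i\langle N(Ex,Fw),\eta(w,v_i)\rangle\le0$$

for every convex combination $w=\sum_{i=1}^m\lambda_iv_i$ of points of $D$.

**Lemma 2.1** (Brouwer's Fixed Point Theorem) *Every continuous self-mapping of a nonempty compact convex subset of a finite-dimensional normed space has a fixed point.*

**Lemma 2.2** *If a net $f_j$ converges to $f$ in the norm of $B^*$ and a bounded net $z_j$ converges weakly to $z$ in $B$, then $\langle f_j,z_j\rangle\to\langle f,z\rangle$.*

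*Proof* The difference is $\langle f_j-f,z_j\rangle+\langle f,z_j-z\rangle$, and both terms tend to zero. □

## 3 Existence of solutions for problem (2.3)

The following is [6, Theorem 3.1], with its hypotheses written out.

**Theorem 3.1** *Let $E$ be compact and let $b$ satisfy* (b1)–(b3). *Suppose that, for some positive constants $\alpha,\beta,\delta,r$,*

(c1) *$F$ is continuous and, for each $x\in D$, the mapping $w\mapsto N(Ex,Fw)$ is continuous on $D$ and $F$, $N(Ex,\cdot)$, $\eta$ have the 0-diagonally concave relation;*

(c2) *$\|\eta(u,v)\|\le\delta\|u-v\|$ for all $u,v\in D$, and each $\eta(\cdot,v)$ is weak-to-weak continuous;*

(c3) *for all $u,v\in D$ and $f,f',h\in B^*$,*

$$\begin{gathered}
\|N(f,h)-N(f',h)\|\le\alpha\|f-f'\|,\qquad \|gu-gv\|\le r\|u-v\|,\\
\langle N(f,Fu)-N(f,Fv),\eta(u,v)\rangle\ge\beta\|u-v\|^2;
\end{gathered}$$

(c4) *$\eta(u,v)=-\eta(v,u)$ for all $u,v\in D$, and $\beta>\gamma r$.*

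*Then problem* (2.3) *has a solution.*

*Proof* Put

$$\Phi(w,v)=\langle N(Ew,Fw),\eta(v,w)\rangle+b(gw,v)-b(gw,w),\quad w,v\in D.$$

The mapping $w\mapsto N(Ew,Fw)$ is continuous by (c1) and (c3), while $\eta(v,\cdot)=-\eta(\cdot,v)$ is bounded and weakly continuous. So Lemma 2.2, (2.1), and (2.2) show that $\Phi(\cdot,v)$ is continuous for each $v$. Moreover, Definition 2.2 with $x=w$, the antisymmetry of $\eta$, and the convexity of $b(gw,\cdot)$ give

$$\sum_i\lambda_i\Phi(w,v_i)\ge0\quad\text{for every convex combination } w=\sum_i\lambda_iv_i \text{ of points of } D. \tag{3.1}$$

*First, we treat finitely many test points.* Let $S=\{v_1,\dots,v_m\}\subset D$ and $p_i(w)=\max\{0,-\Phi(w,v_i)\}$. By Lemma 2.1, the continuous self-mapping

$$w\mapsto\frac{w+\sum_ip_i(w)v_i}{1+\sum_ip_i(w)}$$

of $\operatorname{conv}S$ has a fixed point $u_S$. Writing $p_i=p_i(u_S)$, we have $(\sum_ip_i)u_S=\sum_ip_iv_i$. If some $p_i$ were positive, (3.1) would yield

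$$0\le\sum_ip_i\Phi(u_S,v_i)=-\sum_ip_i^2<0.$$

Therefore

$$\Phi(u_S,v)\ge0,\quad\forall v\in S. \tag{3.2}$$

*Secondly, we record the estimate.* Let $u,w\in D$ satisfy $\Phi(w,u)\ge0$. Using (c3), this inequality, and (2.2) in turn, we find

$$\begin{aligned}
\beta\|w-u\|^2&\le\langle N(Ew,Fu)-N(Ew,Fw),\eta(u,w)\rangle\\
&\le\langle N(Ew,Fu),\eta(u,w)\rangle+b(gw,u)-b(gw,w)\\
&\le\langle N(Ew,Fu),\eta(u,w)\rangle+\bigl[b(gu,u)-b(gu,w)\bigr]+\gamma r\|w-u\|^2.
\end{aligned} \tag{3.3}$$

*Finally, we pass to the limit.* Direct the nonempty finite sets $S\subset D$ by inclusion. Since $D$ is weakly compact and $\overline{E(D)}$ is norm compact, $\{u_S\}$ has a subnet $\{u_j\}$ such that $u_j\rightharpoonup u\in D$ and $Eu_j$ converges in norm. By (3.2), for each $v\in D$ we have $\Phi(u_j,v)\ge0$ eventually. Taking $v=u$, we see that (3.3) eventually holds with $w=u_j$.

In the last line of (3.3), the pairing tends to $0$ by Lemma 2.2, because $N(Eu_j,Fu)$ converges in norm and the bounded net $\eta(u,u_j)$ converges weakly to $\eta(u,u)=0$. The square bracket has upper limit at most $0$, because $b(gu,\cdot)$ is weakly lower semicontinuous. Thus

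$$(\beta-\gamma r)\limsup_j\|u_j-u\|^2\le0,$$

and $u_j\to u$ in norm. Consequently $\Phi(u,v)=\lim_j\Phi(u_j,v)\ge0$ for every $v\in D$. □

The same estimate handles a mapping $E$ which is Lipschitz continuous instead of compact. The next result contains [6, Theorem 5.1(a)], since the identity $\eta(u,v)=\eta(u,w)+\eta(w,v)$ assumed there implies antisymmetry.

**Theorem 3.2** *Assume* (b1)–(b3) *and* (c1)–(c4). *If $E$ is Lipschitz continuous with constant $l$ and $\beta>\gamma r+\alpha\delta l$, then problem* (2.3) *has exactly one solution.*

*Proof* The continuity of $\Phi(\cdot,v)$ and (3.1)–(3.3) used only the continuity of $E$. Replacing $Ew$ by $Eu$ in the last line of (3.3) costs at most $\alpha\delta l\|w-u\|^2$. Hence $\Phi(w,u)\ge0$ implies

$$(\beta-\gamma r-\alpha\delta l)\|w-u\|^2\le\langle N(Eu,Fu),\eta(u,w)\rangle+b(gu,u)-b(gu,w)=-\Phi(u,w). \tag{3.4}$$

Take a subnet $u_j\rightharpoonup u$ of $\{u_S\}$. For $w=u_j$, the right side of (3.4) has upper limit at most $0$. So $u_j\to u$ in norm, and $u$ solves (2.3) as before. If $w$ is any solution, then (3.4) applies and its right side is nonpositive, so $w=u$. □

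**Remark 3.1** The Fan–KKM step of [6] passes to the limit in $N(Eu_1,Fw_m)$ along a sequence $w_m$ which converges only weakly. Norm continuity alone does not justify this. The difficulty does not arise above, since norm convergence is proved first.

**Remark 3.2** Theorem 3.1 contains Brouwer's theorem, so a topological input of that strength is to be expected. Take $B=\mathbb R^n$, a continuous $E:D\to D$, $F=g=I$, $N(f,h)=h-f$, $\eta(v,u)=v-u$, and $b=0$. Then (2.3) with $v=Eu$ gives $Eu=u$.

**Remark 3.3** The strict inequality in (c4) and the convention on differences in Sect. 2 are both needed. In $B=\ell^2$, let $D$ be the closed ball of radius $1$ about a point $a$ with $\|a\|=2$. Take $F=g=I$, $N(f,h)=h-f$, $\eta(v,u)=v-u$, $b(x,y)=-\langle x,y\rangle$, and

$$E(a+x)=\bigl(1-\|x\|,\,x_1,\,x_2/2,\,x_3/3,\dots\bigr),\quad\|x\|\le1.$$

The mapping $E$ is compact and never vanishes, and (2.3) reads $\langle Eu,v-u\rangle\le0$ for all $v\in D$. A solution $u=a+x$ would satisfy $x=Eu/\|Eu\|$. This forces $\|x\|=1$ and then $x_1=x_2=\dots=0$, which is impossible.

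Here all hypotheses hold with $\beta=\gamma=r=1$, except that $\beta=\gamma r$. Also $b\le0$ on $D\times D$, because $\|x+y\|\ge2\ge\|x-y\|$ there. So if (b2) were imposed only on $D\times D$, every $\gamma>0$ would be admissible and the theorem would be false.

## 4 An auxiliary variational-like inequality without solutions

This section is independent of the proofs above. The algorithm of [6] rests on the following problem: given $x,u\in D$, $\theta\in[0,1]$, and $\rho>0$, find $w\in D$ such that

$$(1-\theta)\langle K'(w)-K'(u),\eta(v,w)\rangle\ge\theta\rho\bigl[\langle N(Ex,Fw),\eta(w,v)\rangle+b(gu,w)-b(gu,v)\bigr],\quad\forall v\in D. \tag{4.1}$$

There $\eta(u,v)=\eta(u,w)+\eta(w,v)$, the derivative $K'$ is sequentially weak-to-norm continuous, and, for some $\mu>0$,

$$K(v)-K(u)-\langle K'(u),\eta(v,u)\rangle\ge\tfrac{\mu}{2}\|u-v\|^2,\quad\forall u,v\in D. \tag{4.2}$$

The solvability of (4.1) is asserted in [6, Theorems 4.1 and 5.1(b)]. The proof treats $\sum_i\lambda_i\langle K'(u)-K'(w),\eta(v_i,w)\rangle$ as zero when $w=\sum_i\lambda_iv_i$. This is correct when $\eta(\cdot,w)$ is affine, but in general the assertion fails.

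**Example 4.1** Let $B=\mathbb R^3$ and $D=[0,1]\times\{0\}\times\{0\}$, identified with $[0,1]$. Put $E=0$, $b=0$, $g=I$, $N(f,h)=h$, and

$$F(s)=(0,s,s^2),\qquad\eta(s,t)=F(s)-F(t),\qquad K(s,y,z)=\tfrac12(s^2+s^4)+sy+s^2z.$$

The mappings $E,F,N,\eta,g$ are Lipschitz continuous. We may take $\beta=r=1$, $\delta=\sqrt5$, and $\alpha,\gamma$ arbitrarily small. The 0-diagonally concave relation holds because

$$v\mapsto\langle F(w),\eta(w,v)\rangle=w^2+w^4-wv-w^2v^2$$

is concave and vanishes at $v=w$. On $D$ we have $K(s)=\frac12\|F(s)\|^2$ and $\langle K'(s),\eta(v,w)\rangle=\langle F(s),F(v)-F(w)\rangle$. Thus the left side of (4.2) equals $\frac12\|F(v)-F(u)\|^2$, and (4.2) holds with $\mu=1$. All hypotheses of [6, Theorems 4.1 and 5.1(b)] are therefore satisfied.

Now take $u=1$, any $\theta\in(0,1)$, and any $\rho>0$. With $\tau=(1-\theta)/(1-\theta+\theta\rho)\in(0,1)$, problem (4.1) becomes

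$$\langle F(w)-\tau F(1),F(v)-F(w)\rangle\ge0,\quad\forall v\in D.$$

Averaging the cases $v=1$ and $v=0$ with weights $\tau$ and $1-\tau$ gives $-\|F(w)-\tau F(1)\|^2\ge0$. Hence $w=w^2=\tau$, which is impossible.

**Remark 4.1** In this example, Algorithm 4.1 of [6] cannot take its first step from $u_0=1$ with $\alpha_0\in(0,1)$. So the sequences in [6, Theorem 5.1(c)] need not exist. We make no claim about that algorithm under additional hypotheses.
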